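# Optimal instance-dependent complexity of inertial stochastic Bregman inexact ADMMs without the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known sublinear rates of stochastic alternating direction methods of multipliers (ADMMs) for nonconvex, nonsmooth problems are proportional to the initial gap $\Delta$. We show that $\Delta$ can be replaced by a profile $m(r)\le\Delta$, the measure of a neighborhood of the objective values at $r$-stationary points. No Kurdyka–Łojasiewicz (KL) property, error bound or weak convexity is needed. Without knowing $m$, an adaptive inertial stochastic Bregman inexact ADMM stops at an $\varepsilon$-stationary point after $O(1+\int_\varepsilon^\infty m(r)r^{-3}dr)$ expected iterations. A companion sample bound holds even for noise of infinite variance. For every profile, both bounds are optimal among randomized first-order methods, up to a logarithm in the sample bound that disappears for power profiles. With bounded variance and a bounded level set, the usual error bound conditions give $O(\log(1/\varepsilon))$ iterations and $O(\varepsilon^{-2})$ samples. Continuous subanalytic problems need $o(\varepsilon^{-3})$ samples, and $O(\varepsilon^{-2})$ if the oracle is mean-square smooth.

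**Keywords:** nonconvex, nonsmooth optimization; stochastic inexact ADMMs; near-critical values; error bound; sample complexity; lower bounds

**Mathematics Subject Classification:** 62L20, 90C26, 90C60, 49J52

## 1. Introduction

Many learning models, such as the graph-guided fused LASSO with a sigmoid loss, combine a smooth nonconvex loss with a nonsmooth penalty on a linear image of the variable. After splitting, they take the form
$$\min_{z=(x,y)}\ F(z):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
where $f$ is smooth and is accessed through stochastic gradients. In this paper, $\varepsilon$ bounds the norm of the stationarity residual, not its square.

Building on [2, 3], Yang, Lan and Jiang [1] proposed the inertial stochastic Bregman inexact ADMMs (ISBI-ADMMs) with dual stepsize $s\in(0,2)$. Their Theorem 1 states an $O(1/K)$ rate for the squared residual with batches of size of order $K$. This amounts to $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4})$ samples. Their Theorem 2 states that a potential function converges linearly down to the noise level $\sigma^2/M$, where $M$ is the batch size. Reaching the level $\varepsilon^2$ in this way costs $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples. That theorem assumes two error bounds, local weak convexity of $g$, and the separation of stationary values used by Luo and Tseng [4]. For convex $g$, the Luo–Tseng conditions are known to imply the KL property [5].

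The best general sample bounds for linearly constrained problems are $O(\varepsilon^{-4})$, and $O(\varepsilon^{-3})$ under mean-square smoothness [6–8]. They cannot be improved in terms of $\Delta$ alone [9, 10]. Fatkhullin et al. [11] obtained faster nonasymptotic rates for smooth problems under a *global* KL inequality, which makes every stationary point a global minimizer. Under local KL inequalities, the rates in [12, 13] are asymptotic. The error bound framework of [14] treats randomized methods with a nonincreasing merit function.

We prove a single nonasymptotic theorem that requires none of these geometric conditions and exploits them when they hold. The contributions are as follows.

(i) For the iteration of [1] with a fixed batch size, we replace $\Delta$ by the profile $m$ (Theorem 1).

(ii) With adaptive batches and a stopping test, we bound the expected numbers of iterations and samples in terms of $m$ (Theorem 2). The bounds are never worse than the optimal worst-case orders. The function $g$ need only be lower semicontinuous, and the noise need only have a finite moment of order $p\in(1,2]$.

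(iii) Under the error bound conditions of [1] and on a bounded level set, we remove the logarithm from the sample bound. We also obtain rates when separation and the KL property both fail. The exponents of [11] extend to local Łojasiewicz inequalities, with saddle points and nonglobal minimizers allowed (Subsection 4.3).

(iv) We prove lower bounds for every profile and all randomized first-order methods (Theorem 3). In particular, the optimal dependence on the error bound constant is quadratic.

Several tools come from earlier work. Near-critical values were studied by Yomdin [15]. Our change of variable in Lemma 4 is a truncated relative of the talweg construction in [16], and a deterministic region-by-region analysis appears in [17]. Batch sizes driven by past steps are used in [18], the median estimator is that of [19], and the recursive estimator is from [20, 21], with restarts triggered by movement as in [22]. The lower bound combines the chains and random rotations of [9, 10], the multiscale idea that Yue, Fang and Lin [23] used for deterministic Polyak–Łojasiewicz problems, and the heavy-tailed scaling of [24].

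Section 2 gives the definitions and Section 3 the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, $|\cdot|$ applied to a set is Lebesgue measure, and $t_+=\max\{t,0\}$. We write $A^+$ for the pseudoinverse of $A\neq0$ and $\sigma_A$ for the smallest positive eigenvalue of $A^\top A$. The optimal value of (1.1) is $F^*$. The symbol $\partial g$ denotes the limiting subdifferential. For locally Lipschitz $g$, the Clarke subdifferential may be used instead, except in Proposition 1(b).

**Definition 1.** For $w=(x,y,\lambda)$, let
$$\operatorname{Res}(w)^2=\|\nabla f(x)-A^\top\lambda\|^2+\operatorname{dist}(B^\top\lambda,\partial g(y))^2+\|Ax+By-b\|^2 .$$
The stationary set is $\Omega^*=\{w:\operatorname{Res}(w)=0\}$. A random point $w$ is $\varepsilon$-stationary if $\mathbb E\operatorname{Res}(w)^2\le\varepsilon^2$.

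**Definition 2.** (Profile) For $r>0$, let $U(r)$ be the union of the open intervals $(F(z),F(z)+r^2)$ over all feasible $z$ such that $\operatorname{Res}(z,\lambda)\le r$ for some $\lambda$. Given an initial level $P_0\ge F^*$, put
$$\Delta=P_0-F^*,\qquad m(r)=|U(r)\cap(F^*,P_0)|,\qquad I_a(\varepsilon)=\int_\varepsilon^\infty\frac{m(r)}{r^{1+a}}\,dr\quad(a=1,2).$$

The sets $U(r)$ increase with $r$. Hence $m$ is nondecreasing, $m\le\Delta$, and $I_a(\varepsilon)\le\Delta/(a\varepsilon^a)$.

An oracle call at $x$ returns $\nabla f(x,\xi)$ for a fresh sample $\xi$, where
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^p\le\sigma^p,\qquad p\in(1,2].\tag{2.1}$$
We set $q=p/(p-1)\ge2$. Bounded variance is the case $p=q=2$.

**Lemma 1.** (cf. [19]) *For $t>0$ and an integer $j\ge1$, there is an estimator $\operatorname{Med}(x;t,j)$ that uses at most $C_p\,j(1+\sigma/t)^q$ samples and satisfies*
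$$\mathbb P\big(\|\operatorname{Med}(x;t,j)-\nabla f(x)\|>u\big)\le(t/u)^j\quad\text{for all }u\ge t .$$

*Proof.* Form $2j-1$ independent batch means of size $M=\max\{1,\lceil(24\sigma/t)^q\rceil\}$. Around each mean, take the smallest ball containing $j$ of the means, and return the center of a ball of least radius.

By the von Bahr–Esseen inequality in Euclidean space, the error of each mean has $p$-th moment at most $2\sigma^pM^{1-p}$. It therefore exceeds $u/3$ with probability at most $2(t/(8u))^p\le t/(4u)$. If $j$ means have error at most $u/3$, the selected ball has radius at most $2u/3$ and contains one of them, so the output has error at most $u$. Otherwise, $j$ means have error above $u/3$, which has probability at most $4^j(t/(4u))^j$. □

For the iterates $w^k=(x^k,y^k,\lambda^k)$, we write
$$d_x^k=x^{k+1}-x^k,\quad d_y^k=y^{k+1}-y^k,\quad \mathbf r^k=Ax^k+By^k-b,\quad v^k=\nabla f(x^k)-A^\top\lambda^k .$$

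## 3. Presentation of the adaptive ISBI-ADMMs

The augmented Lagrangian and the Bregman distance are
$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^\top(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2,$$
$$D_\psi(u,u')=\psi(u)-\psi(u')-\langle\nabla\psi(u'),u-u'\rangle .$$
The three updates are those of [1]. We change the inexactness criterion, the sampling and the stopping rule.

### 3.1. The update rule of $y$

With $\theta\in[0,1)$ and $\bar x^{-1}=x^0$, let
$$\bar x^k=x^k+\theta(x^k-\bar x^{k-1}),\qquad y^{k+1}\in\arg\min_y\ \mathcal L_\beta(\bar x^k,y,\lambda^k)+D_{\psi_1}(y,y^k).\tag{3.1}$$

### 3.2. The inexact update of $x$

Let $G^k$ be an estimate of $\nabla f(x^k)$, with error $e^k=G^k-\nabla f(x^k)$. We accept any approximate solution $x^{k+1}$ of the linearized subproblem whose residual
$$o^k=G^k-A^\top\lambda^k+\beta A^\top\mathbf r^{k+1}+\nabla\psi_2(x^{k+1})-\nabla\psi_2(x^k)\tag{3.2}$$
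satisfies $\|o^k\|\le\frac{\mu_2}4\|d_x^k\|$. Here $\mu_2$ is the strong convexity modulus of $\psi_2$.

### 3.3. The update rule of $\lambda$

For $s\in(0,2)$, we update the multiplier together with a record $a_k$ of recent movement:
$$\lambda^{k+1}=\lambda^k-s\beta\mathbf r^{k+1},\qquad a_{k+1}^2=\omega a_k^2+\|d_x^k\|^2+\|d_y^k\|^2+\|\mathbf r^{k+1}\|^2,\tag{3.3}$$
where $a_0=0$ and $\omega=\max\{\theta,1/2\}$.

### 3.4. The sampling rules

Fix $\varepsilon>0$, and put $\hat a_k=\max\{a_k,\varepsilon\}$ and $\ell(r)=\log_2(2r/\varepsilon)$. Let $\delta$ be the constant in (4.7) below.

**(F) Fixed batch.** $G^k$ is any estimator with $\mathbb E\|e^k\|^2\le\sigma^2/M$, as in [1].

**(M) Adaptive median.** $G^k=\operatorname{Med}\big(x^k;\delta\hat a_k,\lceil(q+2)\ell(\hat a_k)\rceil\big)$.

**(S) Adaptive SARAH.** This rule requires $p=2$, $\varepsilon\le\sigma$, and an oracle that can evaluate one sample at two points, with
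$$\mathbb E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|^2\le\bar L^2\|x-x'\|^2 .$$
An epoch starts at $k=0$. If the current epoch started at $k_0$, the next starts at the first $k$ with $\sum_{i=k_0+1}^k\hat a_i>\sigma$. At the start of an epoch, $G^k$ is the mean of $\lceil\sigma^2/(\delta\varepsilon)^2\rceil$ samples. Otherwise, $G^k-G^{k-1}$ is the mean of $\lceil\bar L^2\sigma\hat a_k/(\delta\varepsilon)^2\rceil$ independent differences $\nabla f(x^k,\xi)-\nabla f(x^{k-1},\xi)$.

**Algorithm 1** (Adaptive ISBI-ADMMs)

**Input:** $w^0$ with $g(y^0)<\infty$, and a sampling rule. Set $\varpi=1$ for (M) and $\varpi=\varepsilon/\sigma$ for (S). For (F), omit Step 1°.

**For** $k=0,1,2,\dots$

1° If $k\ge1$ and $a_k\le\varepsilon$, call $k$ a *candidate*. If it is the $n$-th candidate, put $j_n=\lceil\sqrt{\varpi n}\rceil$. With probability $\varpi/j_n$, compute $\tilde G=\operatorname{Med}(x^k;\varepsilon/2,j_n+2)$ from fresh samples, and **output** $w^k$ if $\|\tilde G-A^\top\lambda^k\|\le2\varepsilon$.

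2° Compute $G^k$ by the sampling rule.

3° Perform (3.1)–(3.3).

**Remark 1.** The algorithm uses neither $m$ nor $\Delta$, nor any error bound constant or Łojasiewicz exponent. The tests do not influence the iterates, so we regard $w^k$ as defined for all $k$. The stopping index is denoted by $K_\varepsilon$, and the total number of samples by $N_\varepsilon$. The symbols $\mathbb E_k$ and $\mathbb P_k$ refer to conditioning on everything before Step 2° of iteration $k$.

## 4. Convergence analysis

The following assumption is in force throughout this section.

**Assumption 1.** (a) $\nabla f$ is $L$-Lipschitz with $L>0$. Each $\psi_i$ is $\mu_i$-strongly convex with $\mu_i>0$ and has an $L_i$-Lipschitz gradient.

(b) The oracle satisfies (2.1).

(c) $g$ is proper and lower semicontinuous, and $F^*>-\infty$. The subproblems (3.1) have solutions, and all selections are measurable.

(d) $\operatorname{Im}B\cup\{b\}\subseteq\operatorname{Im}A$.

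Put $\nu=1-|1-s|$ and $\Lambda=L+3L_2$. We choose the parameters so that
$$\mu_2\ge2L,\qquad \beta\sigma_A\ge\frac{144\Lambda^2}{\nu^2\mu_2},\qquad \mu_1\ge\frac{12\theta^2\beta^2\|B^\top A\|^2}{(1-\theta)^2\mu_2}.\tag{4.1}$$
This is always possible: choose $\psi_2$, then $\beta$, then $\psi_1$. We do not use condition (4.8) of [1], whose first and third inequalities, as printed, require positive quantities to be negative. The descent estimate is proved afresh below.

In Definition 2 we take
$$P_0=\mathcal L_\beta(w^0)+c_1\|v^0\|^2,\qquad c_1=5/(\nu\beta\sigma_A).$$
Unless stated otherwise, constants $c,C,c_i,C_i$ depend only on $L,\|A\|,\|B\|,\sigma_A,\beta,s,\theta,\mu_i,L_i,p$, and on $\bar L$ for rule (S). The constant $C$ may change from line to line.

### 4.1. Characteristics of the dual multipliers

Let $\zeta^k=e^k+\nabla\psi_2(x^{k+1})-\nabla\psi_2(x^k)-o^k$ and $t_k=\Lambda\|d_x^k\|+2\|e^k\|$. By (3.2) and (3.3),
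$$\beta A^\top\mathbf r^{k+1}=-v^k-\zeta^k,\qquad v^{k+1}=(1-s)v^k+\nabla f(x^{k+1})-\nabla f(x^k)-s\zeta^k.\tag{4.2}$$

**Lemma 2.** *For every $k\ge0$, we have $\beta^2\sigma_A\|\mathbf r^{k+1}\|^2\le2\|v^k\|^2+t_k^2/2$ and*
$$s\beta\|\mathbf r^{k+1}\|^2+c_1\|v^{k+1}\|^2\le c_1\|v^k\|^2-\frac{\|v^k\|^2}{\beta\sigma_A}+\frac{\mu_2}{12}\|d_x^k\|^2+C\|e^k\|^2 .$$

*Proof.* Since $\mu_2\le L_2$, we have $\|\zeta^k\|\le t_k/2$ and $\|v^{k+1}-(1-s)v^k\|\le t_k$. Assumption 1(d) gives $\mathbf r^{k+1}\in\operatorname{Im}A$, so $\sigma_A\|\mathbf r^{k+1}\|^2\le\|A^\top\mathbf r^{k+1}\|^2$. The first claim now follows from (4.2).

Convexity of the square gives $\|v^{k+1}\|^2\le(1-\nu)\|v^k\|^2+t_k^2/\nu$. As $s<2$,
$$s\beta\|\mathbf r^{k+1}\|^2+c_1\big(\|v^{k+1}\|^2-\|v^k\|^2\big)\le\frac{-\|v^k\|^2+6t_k^2/\nu^2}{\beta\sigma_A}.$$
It remains to use $t_k^2\le2\Lambda^2\|d_x^k\|^2+8\|e^k\|^2$ and (4.1). □

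### 4.2. Global complexity bounds

The point $\hat z^k=(x^k-A^+\mathbf r^k,y^k)$ is feasible by Assumption 1(d). We construct a potential that decreases and also stays close to $F(\hat z^k)$.

**Lemma 3.** *There are constants $c\in(0,1)$ and $C_0,C_1\ge1$, and a sequence $P_k\ge F^*$ starting at $P_0$, such that $R_k:=C_0(a_k^2+\|v^k\|^2)^{1/2}$ satisfies*
$$P_{k+1}\le P_k-2cR_k^2+C_1\|e^k\|^2\qquad(k\ge0),\tag{4.3}$$
$$R_k\le C_1(a_{k+1}+\|e^k\|)\qquad(k\ge0),\tag{4.4}$$
$$\operatorname{Res}(w^k)\le R_k,\qquad \operatorname{Res}(\hat z^k,\lambda^k)\le R_k,\qquad cR_k^2\le P_k-F(\hat z^k)\le R_k^2\qquad(k\ge1).\tag{4.5}$$

*Proof.* Put $u^k=\bar x^k-x^k$. Then $u^0=0$ and $u^{k+1}=\theta(d_x^k-u^k)$, so by convexity and induction
$$\|u^{k+1}\|^2\le\theta\|u^k\|^2+\frac{\theta^2}{1-\theta}\|d_x^k\|^2,\qquad \|u^k\|^2\le\frac{a_k^2}{1-\theta}.\tag{4.6}$$
Let $c_2=\beta^2\|B^\top A\|^2/((1-\theta)\mu_1)$. As functions of $y$, $\mathcal L_\beta(\bar x^k,y,\lambda^k)$ and $\mathcal L_\beta(x^k,y,\lambda^k)$ differ by $\beta\langle Au^k,By\rangle$ plus a constant. Hence (3.1) and Young's inequality give
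$$\mathcal L_\beta(x^k,y^{k+1},\lambda^k)-\mathcal L_\beta(w^k)\le-\tfrac{\mu_1}4\|d_y^k\|^2+(1-\theta)c_2\|u^k\|^2 .$$
By smoothness of $f$, convexity of the penalty and (4.2), the $x$-step changes $\mathcal L_\beta$ by at most
$$-\langle\zeta^k,d_x^k\rangle+\tfrac L2\|d_x^k\|^2\le-\tfrac{\mu_2}4\|d_x^k\|^2+\|e^k\|^2/\mu_2 .$$
The $\lambda$-step adds $s\beta\|\mathbf r^{k+1}\|^2$.

Set $Q_k=\mathcal L_\beta(w^k)+c_1\|v^k\|^2+c_2\|u^k\|^2$. Adding the three changes and using Lemma 2, (4.6) and (4.1), we get
$$Q_{k+1}\le Q_k-\tfrac{\mu_2}{12}\|d_x^k\|^2-\tfrac{\mu_1}4\|d_y^k\|^2-\frac{\|v^k\|^2}{\beta\sigma_A}+C\|e^k\|^2 .$$
By the first claim of Lemma 2, there is $c_3>0$ with
$$Q_{k+1}\le Q_k-c_3\big(a_{k+1}^2-\omega a_k^2+\|v^k\|^2\big)+C\|e^k\|^2 .$$
Thus $P_k=Q_k+c_3a_k^2$ satisfies $P_{k+1}\le P_k-c_3(1-\omega)(a_k^2+\|v^k\|^2)+C\|e^k\|^2$.

Next, smoothness of $f$ and $AA^+\mathbf r^k=\mathbf r^k$ give
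$$\Big|\mathcal L_\beta(w^k)-F(\hat z^k)-\langle v^k,A^+\mathbf r^k\rangle-\tfrac\beta2\|\mathbf r^k\|^2\Big|\le\frac L{2\sigma_A}\|\mathbf r^k\|^2 .$$
Condition (4.1) implies $\beta\sigma_A\ge2L$, so $\mathcal L_\beta(w^k)-F(\hat z^k)\ge-\|v^k\|^2/(\beta\sigma_A)$. Consequently,
$$P_k-F(\hat z^k)\ge\frac{4\|v^k\|^2}{\beta\sigma_A}+c_3a_k^2\qquad(k\ge0).$$
For $k\ge1$ we have $\|\mathbf r^k\|\le a_k$, and hence also $P_k-F(\hat z^k)\le C(a_k^2+\|v^k\|^2)$.

For $k\ge1$, Fermat's rule in (3.1) shows that $\partial g(y^k)$ contains
$$B^\top\lambda^k+(s-1)\beta B^\top\mathbf r^k-\beta B^\top A(u^{k-1}-d_x^{k-1})-\nabla\psi_1(y^k)+\nabla\psi_1(y^{k-1}).$$
Since $a_{k-1}\le\sqrt2a_k$, it follows that $\operatorname{dist}(B^\top\lambda^k,\partial g(y^k))\le Ca_k$. Both residuals in (4.5) are therefore at most $C(a_k+\|v^k\|)$. Finally, (4.2) gives $\|v^k\|\le Ca_{k+1}+\|e^k\|$. All claims follow by choosing $C_0$ large, then $c$ small and $C_1$ large. □

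We now fix
$$\eta=\min\Big\{\sqrt{c/C_1},\ \frac1{2C_1}\Big\},\qquad\delta=\frac\eta4 .\tag{4.7}$$

The next lemma takes the place of the KL inequality. It rescales the objective values by a Lipschitz function, so that increases of the potential caused by noise remain controlled.

**Lemma 4.** *Let $\chi:[\varepsilon,\infty)\to(0,\infty)$ be $C^1$ and nonincreasing, with limit $0$ at infinity. On every sample path and for every $K$,*
$$c\sum_{\substack{1\le k<K\\R_k>\varepsilon}}R_k^2\chi(R_k)\le\int_\varepsilon^\infty|\chi'(r)|\,m(r)\,dr+\chi(\varepsilon)\sum_{0\le k<K}\big(C_1\|e^k\|^2-cR_k^2\big)_+ .$$

*Proof.* Define
$$W(t)=\int_\varepsilon^\infty|\chi'(r)|\,\mathbf 1_{U(r)}(t)\,dr,\qquad\varphi(t)=\int_{-\infty}^tW(t')\,dt' .$$
We have $0\le W\le\chi(\varepsilon)$, and $W$ vanishes below $F^*$. Thus $\varphi$ is nonnegative, nondecreasing and $\chi(\varepsilon)$-Lipschitz. By Tonelli's theorem, $\varphi(P_0)$ equals the integral in the statement. By (4.3),
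$$\varphi(P_{k+1})\le\varphi(P_k-cR_k^2)+\chi(\varepsilon)\big(C_1\|e^k\|^2-cR_k^2\big)_+ .$$
Suppose that $k\ge1$ and $R_k>\varepsilon$. By (4.5), the interval $(P_k-cR_k^2,P_k)$ lies in $U(R_k)$, and hence in $U(r)$ for all $r\ge R_k$. So $W\ge\chi(R_k)$ on this interval, and
$$\varphi(P_k-cR_k^2)\le\varphi(P_k)-cR_k^2\chi(R_k).$$
For the other indices, use $\varphi(P_k-cR_k^2)\le\varphi(P_k)$. Summing over $k$ completes the proof. □

**Theorem 1.** *Use rule (F), and let $\hat k$ be independent and uniform on $\{1,\dots,K\}$. Then $\mathbb E\operatorname{Res}(w^{\hat k})^2\le C(\Delta/K+\sigma^2/M)$. Moreover, for every $\varepsilon>0$ and on every sample path,*
$$\#\{1\le k\le K:\operatorname{Res}(w^k)>\varepsilon\}\le CI_2(\varepsilon)+\frac C{\varepsilon^2}\sum_{k=0}^K\|e^k\|^2 .\tag{4.8}$$
*In particular, $\mathbb P(\operatorname{Res}(w^{\hat k})>\varepsilon)\le C\big(I_2(\varepsilon)/K+\sigma^2/(M\varepsilon^2)\big)$.*

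*Proof.* For the first claim, sum (4.3) and use (4.5). For (4.8), apply Lemma 4 with $\chi(r)=r^{-2}$. The last claim follows by taking expectations. □

We turn to the adaptive rules. For an integer $K\ge1$, put $\bar K=\min\{K_\varepsilon,K\}$. Let $\bar n$ be the number of candidates $k\le\bar K$, and let $Z=\#\{1\le k<\bar K:R_k\le\varepsilon\}$.

**Lemma 5.** *The stopping test has the following properties.*

(i) *$\mathbb E[\operatorname{Res}(w^{K_\varepsilon})^2;\,K_\varepsilon<\infty]\le18C_0^2\varepsilon^2$.*

(ii) *$\mathbb EZ\le4\varpi^{-1}(1+\varpi\mathbb E\bar n)^{1/2}$.*

(iii) *The tests up to $\bar K$ use at most $C\varpi(1+\sigma/\varepsilon)^q\,\mathbb E\bar n$ samples in expectation.*

*Proof.* (i) Suppose that the $n$-th candidate $k$ has $\|v^k\|>4\varepsilon$. Acceptance requires an estimation error above $\|v^k\|/2$. By Lemma 1, this has probability at most $4^{-j_n}\varepsilon^2/\|v^k\|^2$. At most $j^2/\varpi$ values of $n$ have $j_n=j$. Therefore
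$$\mathbb E[\|v^{K_\varepsilon}\|^2;\,K_\varepsilon<\infty]\le16\varepsilon^2+\varepsilon^2\sum_n\frac\varpi{j_n}4^{-j_n}\le17\varepsilon^2 .$$
Now use $a_{K_\varepsilon}\le\varepsilon$ and (4.5).

(ii) If $1\le k\le K_\varepsilon$ and $R_k\le\varepsilon$, then $k$ is a candidate, say the $n$-th, and $\|v^k\|\le\varepsilon$. Given the history before the test, the algorithm stops at $k$ with probability at least $X_k:=\varpi/(2j_n)$. Put $X_k=0$ in all other cases, and $X=\sum_kX_k$.

The algorithm stops at most once. Hence the conditional expectation of $\sum_{i\ge k}X_i$, given that history, is at most $1$. From $X^2\le2\sum_kX_k\sum_{i\ge k}X_i$ we get $\mathbb EX^2\le2$. Since $Z\le2\varpi^{-1}j_{\bar n}X$ and $j_{\bar n}^2\le2(1+\varpi\bar n)$, the Cauchy–Schwarz inequality gives (ii).

(iii) By Lemma 1, the $n$-th candidate costs at most $(\varpi/j_n)\,C(j_n+2)(1+\sigma/\varepsilon)^q$ samples in conditional expectation. □

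The following is the main result.

**Theorem 2.** *With rule (M) or (S), Algorithm 1 stops almost surely, and its output satisfies $\mathbb E\operatorname{Res}(w^{K_\varepsilon})^2\le18C_0^2\varepsilon^2$.*

(i) *With rule (M),*
$$\mathbb EK_\varepsilon\le C\Big(1+\int_\varepsilon^\infty\frac{m(r)}{r^3}\,dr\Big),$$
$$\mathbb EN_\varepsilon\le C\Big(1+\frac\sigma\varepsilon\Big)^q+C\int_\varepsilon^\infty\Big(1+\frac\sigma r\Big)^q\log_2\!\Big(\frac{2r}\varepsilon\Big)\frac{m(r)}{r^3}\,dr .$$

(ii) *With rule (S),*
$$\mathbb EK_\varepsilon\le C\,\frac{\sigma+I_1(\varepsilon)}\varepsilon,\qquad\mathbb EN_\varepsilon\le C\,\frac{\sigma^2+\sigma I_1(\varepsilon)}{\varepsilon^2}.$$

Running the algorithm with $\varepsilon/(5C_0)$ gives an $\varepsilon$-stationary point. Since $m$ is nondecreasing, this changes the bounds only by constant factors.

*Proof.* We bound the costs up to $\bar K$, uniformly in $K$. Monotone convergence and Lemma 5(i) then give all the claims. Put $\hat R_k=\max\{R_k,\varepsilon\}\ge\hat a_k$. The event $\{k<\bar K\}$ is known before $G^k$ is drawn.

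(i) Let $j=\lceil(q+2)\ell(\hat a_k)\rceil\ge q+2$. For $u\ge2\delta\hat a_k$, Lemma 1 gives
$$\mathbb P_k(\|e^k\|>u)\le2^{-j}\Big(\frac{2\delta\hat a_k}u\Big)^{q+2}\le\Big(\frac{\delta\varepsilon}u\Big)^{q+2}.$$
Evaluate this bound at $u=\eta\hat R_k$, and integrate it against $2u\,du$ over $[\eta\hat R_k,\infty)$. With (4.7), we obtain
$$\mathbb P_k(\|e^k\|>\eta\hat R_k)\le\Big(\frac\varepsilon{\hat R_k}\Big)^q,\qquad\mathbb E_k\big(C_1\|e^k\|^2-c\hat R_k^2\big)_+\le\frac c4\varepsilon^2\Big(\frac\varepsilon{\hat R_k}\Big)^q.\tag{4.9}$$

Let $h$ be one of the three functions $1$, $\ell$, and $h_*(r)=(\varepsilon/r)^q\ell(r)$ on $[\varepsilon,\infty)$. Each satisfies $h(\varepsilon)=1$ and $h(r)\ge(\varepsilon/r)^q$. The function $\chi(r)=h(r)/r^2$ is admissible in Lemma 4, and $|\chi'(r)|\le Ch(r)/r^3$. Also, $h_*$ is decreasing, so $h_*\le1$. Define
$$S(h)=\mathbb E\sum_{1\le k<\bar K}h(\hat R_k),\qquad J(h)=\int_\varepsilon^\infty h(r)\frac{m(r)}{r^3}\,dr .$$
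In the last sum of Lemma 4, replacing $R_k$ by $\hat R_k$ changes only the terms with $R_k\le\varepsilon$, each by at most $c\varepsilon^2$. Thus Lemma 4 and (4.9) give
$$cS(h)\le CJ(h)+C(1+\mathbb EZ)+\frac c4\,\mathbb E\sum_{1\le k<\bar K}(\varepsilon/\hat R_k)^q .$$
The last expectation is finite and at most $S(h)$. Hence
$$S(h)\le C\big(1+J(h)+\mathbb EZ\big).\tag{4.10}$$

We next pass from $\hat R_k$ to the observable quantity $\hat a_k$. If $\|e^k\|\le\eta\hat R_k$, then (4.4) gives $\hat R_k\le2C_1\hat a_{k+1}$, so $h_*(\hat a_{k+1})\le(2C_1)^qh_*(\hat R_k)$. By (4.9), the opposite event has conditional probability at most $h_*(\hat R_k)$. Therefore
$$\Sigma:=\mathbb E\sum_{k=0}^{\bar K}h_*(\hat a_k)\le2+CS(h_*).$$
Each candidate contributes $1$ to this sum, so $\mathbb E\bar n\le\Sigma$. Lemma 5(ii) and (4.10) now yield $\Sigma\le C(1+J(h_*)+\sqrt{1+\Sigma})$. Consequently,
$$\Sigma+\mathbb EZ\le C(1+J(h_*)).$$

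Since $J(h_*)\le J(1)=I_2(\varepsilon)$, we get $\mathbb E\bar K\le1+S(1)\le C(1+I_2(\varepsilon))$.

Step 2° of iteration $k$ uses at most $C\ell(\hat a_k)+C(\sigma/\varepsilon)^qh_*(\hat a_k)$ samples, and $\ell(\hat a_k)\le\ell(\hat R_k)$. Including the tests, the expected total is at most
$$C\big(1+S(\ell)\big)+C(1+\sigma/\varepsilon)^q\,\Sigma\le CJ(\ell)+C(1+\sigma/\varepsilon)^q\big(1+J(h_*)\big).$$
This gives the stated bound, because $(1+\sigma/\varepsilon)(\varepsilon/r)\le1+\sigma/r$ for $r\ge\varepsilon$.

(ii) Within an epoch, $e^k$ is a martingale. Its initial variance is at most $\delta^2\varepsilon^2$. Since $\|x^k-x^{k-1}\|\le\hat a_k$, each later increment has conditional variance at most $\delta^2\varepsilon^2\hat a_k/\sigma$. The martingale stopped at the end of the epoch therefore has second moment at most $2\delta^2\varepsilon^2$.

An epoch has at most $1+\sigma/\varepsilon\le2\sigma/\varepsilon$ iterations. Given the history at its start, the sum of $\|e^k\|^2$ over the epoch thus has expectation at most $4\delta^2\sigma\varepsilon$.

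Put $S=\mathbb E\sum_{1\le k<\bar K}\hat R_k$. By the restart rule, the expected number of epochs started before $\bar K$ is at most $\min\{K,1+S/\sigma\}$. Lemma 4 with $\chi(r)=1/r$ shows that $S<\infty$ and
$$cS\le c\varepsilon\,\mathbb EZ+I_1(\varepsilon)+4C_1\delta^2(\sigma+S).$$
Here $4C_1\delta^2\le c/4$. Since $\mathbb E\bar n\le\mathbb E\bar K\le1+S/\varepsilon$, Lemma 5(ii) gives $\varepsilon\mathbb EZ\le4\sqrt{2\sigma^2+\sigma S}$. It follows that $S\le C(\sigma+I_1(\varepsilon))$, which proves the iteration bound.

In expectation, the epoch starts cost at most $C\sigma^2\varepsilon^{-2}(1+S/\sigma)$ samples, the other iterations at most $C\sigma S/\varepsilon^2$, and the tests at most $C(\sigma/\varepsilon)(1+S/\varepsilon)$. Adding these proves (ii). □

### 4.3. Linear and intermediate convergence rates

**Corollary 1.** *Fix $\sigma>0$, and suppose that $m(r)\le\kappa r^\alpha$ for all $r>0$. As $\varepsilon\to0$, the expected costs are at most of the following orders.*

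| Profile | Iterations, (M) | Samples, (M) | Samples, (S) |
|---|---|---|---|
| $0\le\alpha<1$ | $\varepsilon^{\alpha-2}$ | $\varepsilon^{\alpha-2-q}$ | $\varepsilon^{\alpha-3}$ |
| $\alpha=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1-q}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $1<\alpha<2$ | $\varepsilon^{\alpha-2}$ | $\varepsilon^{\alpha-2-q}$ | $\varepsilon^{-2}$ |
| $\alpha=2$ | $\log(1/\varepsilon)$ | $\varepsilon^{-q}$ | $\varepsilon^{-2}$ |

*If $\alpha=2$, rule (F) satisfies, for every $K\ge1$,*
$$\mathbb E\min_{1\le k\le K}\operatorname{Res}(w^k)^2\le\frac{\Delta}{\kappa\,(e^{K/(C\kappa)}-1)}+C\frac{\sigma^2}M .\tag{4.11}$$

*Proof.* For the table, insert $m(r)\le\min\{\kappa r^\alpha,\Delta\}$ in Theorem 2. For $\alpha=2$, the bound $m(r)\le2\kappa r^2\Delta/(\kappa r^2+\Delta)$ gives
$$I_2(\varepsilon)\le\kappa\log\big(1+\Delta/(\kappa\varepsilon^2)\big).$$
If $0<\varepsilon<\min_{1\le k\le K}\operatorname{Res}(w^k)$, the left side of (4.8) equals $K$. One of the two terms on the right is then at least $K/2$. Solve each alternative for $\varepsilon^2$, let $\varepsilon$ increase to the minimum, and take expectations. □

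The case $\alpha=0$, $\kappa=\Delta$ always holds, and gives the worst-case orders. Since $m\le\Delta$, any other exponent needs to be checked only for small $r$. We do this under the following conditions.

**Assumption 2.** There are $\tau,r_0>0$ and $\varrho\ge0$ with these properties.

(a) $\operatorname{dist}(w,\Omega^*)\le\tau\operatorname{Res}(w)$ whenever $w=(z,\lambda)$, $z$ is feasible, $F(z)\le P_0$ and $\operatorname{Res}(w)\le r_0$.

(b) If $(x^*,y^*,\lambda^*)\in\Omega^*$, the points $y_1,y_2$ lie within $r_0$ of $y^*$, and $\pi\in\partial g(y_2)$, then $g(y_1)\ge g(y_2)+\langle\pi,y_1-y_2\rangle-\frac\varrho2\|y_1-y_2\|^2$.

These conditions follow from parts (a) and (d) of Assumption 2 in [1]. Part (b) there is not needed. Part (c) there, the separation condition, requires stationary points with different objective values to be a uniform positive distance apart.

**Proposition 1.** *Suppose that the feasible level set $\mathcal S=\{z:Ax+By=b,\ F(z)\le P_0\}$ is bounded.*

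(a) *Let Assumption 2 hold. Let $\mathcal V$ be the set of values $F(z^*)$ with $(z^*,\lambda^*)\in\Omega^*$ and $\operatorname{dist}(z^*,\mathcal S)\le1$. If $\mathcal V$ can be covered by $O(u^{-\vartheta})$ intervals of length $u$ as $u\to0$, where $\vartheta\in[0,1]$, then Corollary 1 applies with $\alpha=2-2\vartheta$. Under the separation condition, $\mathcal V$ is finite and $\alpha=2$.*

(b) *Let $f$ and $g$ be subanalytic, with $g$ continuous on its closed domain. Then Corollary 1 applies with some $\alpha\in(1,2]$.*

*Proof.* Only points of $\mathcal S$ contribute to $m$. Let $z\in\mathcal S$ and $\operatorname{Res}(z,\lambda)\le r$, with $r$ small.

(a) Choose $(z^*,\lambda^*)\in\Omega^*$ with $\|z-z^*\|\le2\tau r$. Both points are feasible, so $z-z^*$ is orthogonal to $(A^\top\lambda',B^\top\lambda')$ for every $\lambda'$. Apply smoothness of $f$ and Assumption 2(b), once at $z$ and once at $z^*$. This gives
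$$|F(z)-F(z^*)|\le r\|z-z^*\|+\tfrac{L+\varrho}2\|z-z^*\|^2 .$$
With $\Theta=1+2\tau+2(L+\varrho)\tau^2$, it follows that
$$m(r)\le\big|\mathcal V+[-\Theta r^2,\Theta r^2]\big|,\tag{4.12}$$
which proves the first assertion.

By Assumption 1(d), projecting a stationary multiplier onto $\operatorname{Im}A$ preserves stationarity. The projected multipliers are bounded when $x^*$ is bounded. Thus all values in $\mathcal V$ are attained on a bounded subset of $\Omega^*$, and separation makes $\mathcal V$ finite.

(b) Parametrize the feasible set by $x=A^+(b-By)+u$ with $u\in\ker A$, and let $\tilde F(y,u)=f(x)+g(y)$. This function is subanalytic and continuous on its closed domain. The sum rule and $AA^+B=B$ give $\operatorname{dist}(0,\partial\tilde F(y,u))\le Cr$.

By [25, Theorem 3.1], each critical point $\bar a$ of such a function has a neighborhood on which
$$|\tilde F-\tilde F(\bar a)|^{\gamma}\le C'\operatorname{dist}(0,\partial\tilde F)$$
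for some $\gamma\in[1/2,1)$ and some $C'$. The critical points in the level set form a compact set, so finitely many of these neighborhoods cover them. The graph of $\partial\tilde F$ is closed, so for small $r$ these neighborhoods also contain every $(y,u)$ under consideration. Hence $F(z)$ lies within $O(r^{1/\gamma})$ of a fixed finite set, where $\gamma$ is the largest of the exponents. Take $\alpha=1/\gamma$. □

**Remark 2.** (i) Part (b) covers the sigmoid loss with a ridge term and an $\ell_1$, SCAD or MCP penalty, whenever Assumption 1(d) holds.

(ii) The improvement persists when the KL property fails. Take $g=0$ and the scalar constraint $x=y$. Let $f(0)=0$, with $f'(x)=x$ for $x<0$ and $f'(x)=\operatorname{dist}(x,\{0,1,\frac12,\frac13,\dots\})$ for $x\ge0$. Assumption 2 holds. The stationary values $f(1/n)\asymp n^{-3}$ decrease to $f(0)$, so separation and the KL property both fail at $0$. Here $\vartheta=1/4$ and $\alpha=3/2$. For $p=2$, rule (M) needs $O(\varepsilon^{-5/2})$ samples and rule (S) needs $O(\varepsilon^{-2})$.

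## 5. Optimality of the complexity bounds

We consider arbitrary randomized algorithms that access $f$ through an oracle satisfying (2.1), with a fresh sample in each call. The calls are grouped in *rounds*. The query points of a round may depend only on earlier rounds and on internal randomness. An iteration with rule (M) takes one round, since all its queries are at $x^k$.

Call $\bar m:(0,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing, $\bar\Delta:=\sup\bar m<\infty$, and $\bar m(r)\ge\min\{r^2,\bar\Delta\}$. Under Assumption 1, every problem with $\Delta>0$ that attains its minimum has an admissible profile.

**Theorem 3.** *There are absolute constants $L,C$ and a constant $c_p>0$ with the following property. Let $\bar m$ be admissible, $\sigma>0$, $0<\varepsilon^2\le\bar\Delta$ and $N\in\mathbb N$, and let the dimension $d$ be sufficiently large in terms of these data. Consider an algorithm that makes at most $N$ calls in at most $K$ rounds, where*
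$$K\le c_p\int_\varepsilon^\infty\frac{\bar m(r)}{r^3}\,dr\qquad\text{or}\qquad N\le c_p\int_\varepsilon^\infty\Big(1+\frac\sigma r\Big)^q\frac{\bar m(r)}{r^3}\,dr .$$
*Then there is an instance of (1.1), with an oracle satisfying (2.1), on which the output has $\operatorname{Res}>\varepsilon$ with probability at least $1/2$. The instance has $A=-B=I_d$, $b=0$, $g=0$, an $L$-Lipschitz gradient and a unique stationary point. Its profile for $w^0=0$ satisfies $m\le C\bar m$.*

*Proof.* **Step 1: the scales.** Let $\rho_j=2^j\varepsilon$ for $j\ge0$, and let $j^*$ be the largest $j$ with $\rho_j^2\le\bar\Delta$. Put $\Delta_0=\bar m(\varepsilon)$ and $\Delta_j=\bar m(\rho_j)-\bar m(\rho_{j-1})$ for $j\ge1$. Let $\gamma_1\ge\dots\ge\gamma_T=4\varepsilon$ list each number $4\rho_j$, $0\le j\le j^*$, exactly $1+\lfloor\Delta_j/\rho_j^2\rfloor$ times. Then
$$\sum_{\gamma_i\le4r}\gamma_i^2\le16\big(\bar m(r)+\tfrac43\min\{r^2,\bar\Delta\}\big)\le38\,\bar m(r).\tag{5.1}$$

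Let $h=1$ or $h(r)=(1+\sigma/r)^q$. Then $h$ is nonincreasing and $h(r/2)\le2^qh(r)$. For $r\ge\varepsilon$ we have $\bar m(r)\le\sum_{\rho_j<2r}\Delta_j$. Also, $\sum_{j>j^*}\Delta_j/\rho_j^2\le1$. Hence
$$\int_\varepsilon^\infty h(r)\frac{\bar m(r)}{r^3}\,dr\le2^{q+1}\sum_{j\ge0}\frac{\Delta_j}{\rho_j^2}h(\rho_j)\le C_p\sum_{i=1}^Th(\gamma_i).\tag{5.2}$$

**Step 2: the function.** Fix smooth, bounded, nonnegative, nondecreasing functions $\Psi,\Phi$ on $\mathbb R$ with bounded first and second derivatives, such that

- $\Psi=0$ on $(-\infty,\frac14]$ and $\Psi=1$ on $[\frac12,\infty)$;
- $\Phi'\le1$ everywhere and $\Phi'=1$ on $[-1,2]$.

For $u\in\mathbb R^T$, put $t_0=1$, $t_i=u_i/\gamma_i$, and
$$H_i(u)=\gamma_i^2\,\Psi(t_{i-1})\Phi(t_i),\qquad H=\sum_{i=1}^TH_i .$$
The $\gamma_i$ are nonincreasing, so $\|\nabla H_i\|\le C\gamma_i$ and $|\partial_iH|\le C\gamma_i$. The Hessian of $H$ is tridiagonal with bounded entries, so $\|\nabla^2H\|\le C$.

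Write $\gamma=(\gamma_1,\dots,\gamma_T)$ and $D=2\max\{\|\gamma\|,\sup\|\nabla H\|\}$. Let $\Pi:\mathbb R^d\to\mathbb R^d$ be a smooth radial map that is the identity for $\|x\|\le D$, is $1$-Lipschitz, satisfies $\|\Pi(x)\|\le2D$, and has second derivative bounded by $C/D$. For a $d\times T$ matrix $V$ with orthonormal columns $V_i$, define
$$f_i(x)=H_i(V^\top\Pi(x)),\qquad f(x)=\tfrac12\|x\|^2-\sum_{i=1}^Tf_i(x),\qquad x^*=V\gamma .$$
The gradient of $f$ is $L$-Lipschitz for an absolute constant $L$, and $\nabla f(x^*)=0$. Write $t_i(x)=\langle V_i,\Pi(x)\rangle/\gamma_i$ and $t_0(x)=1$. We claim that
$$\|x-x^*\|^2\le C\|\nabla f(x)\|^2+C\sum_{\gamma_i\le2\|\nabla f(x)\|}\gamma_i^2,\tag{5.3}$$
$$\|\nabla f(x)\|\ge2\varepsilon\quad\text{whenever }t_T(x)<\tfrac12 .\tag{5.4}$$

If $\|x\|>D$, then $\|\nabla f(x)\|\ge\|x\|/2\ge\|x^*\|\ge4\varepsilon$, and both claims follow.

If $\|x\|\le D$, the vectors $\nabla f(x)$ and $x-x^*$ have the same component orthogonal to $\operatorname{Im}V$. Moreover,
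$$\langle V_j,\nabla f(x)\rangle=\gamma_j\big(t_j-\Psi(t_{j-1})\Phi'(t_j)\big)-\frac{\gamma_{j+1}^2}{\gamma_j}\Psi'(t_j)\Phi(t_{j+1}),$$
where the last term is absent for $j=T$. Let $i$ be the first index with $t_i<\frac12$, or $i=T+1$ if there is none.

- For $j<i$, this component equals $\gamma_j(t_j-\Phi'(t_j))$. Its absolute value is at least $\gamma_j|t_j-1|=|\langle V_j,x-x^*\rangle|$.
- For $j=i$, it is at most $-\gamma_i/2$. This proves (5.4).
- For $j\ge i$, we therefore have $\gamma_j\le2\|\nabla f(x)\|$. Also, $|\langle V_j,x-x^*\rangle|\le|\langle V_j,\nabla f(x)\rangle|+C\gamma_j$.

Summing the squares proves (5.3). In particular, $x^*$ is the only stationary point of the coercive function $f$, and so it is the minimizer.

**Step 3: the profile.** For this instance,
$$\operatorname{Res}(w)^2=\|\nabla f(x)-\lambda\|^2+\|\lambda\|^2+\|x-y\|^2\ge\tfrac12\|\nabla f(x)\|^2 .$$
If $\operatorname{Res}(w)\le r$, then (5.1) and (5.3) give
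$$f(x)-F^*\le\tfrac L2\|x-x^*\|^2\le C\big(r^2+\bar m(r)\big).\tag{5.5}$$
Condition (4.1) implies $c_1\le1/L$, so $\Delta\le\frac32L\|x^*\|^2\le C\bar\Delta$. Hence $m(r)\le C\min\{r^2+\bar m(r),\bar\Delta\}\le C\bar m(r)$.

**Step 4: the oracle.** Let $n(x)=\max\{i:t_i(x)>\frac14\}$. Then $\nabla f_i(x)=0$ for $i>n(x)+1$. With $n=n(x)$, the oracle returns
$$x-\sum_{i\le n}\nabla f_i(x)-\frac{\xi}{\pi_{n+1}}\nabla f_{n+1}(x),\qquad\xi\sim\operatorname{Bernoulli}(\pi_{n+1}),$$
where $\pi_i=\min\{1,(C_2\gamma_i/\sigma)^q\}$ and the last term is omitted if $n=T$. This oracle is unbiased. It is exact if $\pi_{n+1}=1$. Otherwise, its error has $p$-th moment at most $2(C\gamma_{n+1})^p\pi_{n+1}^{1-p}$, which is at most $\sigma^p$ for a large absolute constant $C_2$. We generate the variables $\xi$ from $T$ independent Bernoulli sequences, one for each value of $n+1$.

**Step 5: hiding the directions.** Draw $V$ uniformly at random. Consider a simulated oracle with a counter $\tilde n$, initially $0$. It answers by the formula of Step 4, but computes $n(x)$ from $t_0,\dots,t_{\tilde n}$ only. The counter increases by one at the end of a round if $\tilde n<T$ and some call in that round had $n(x)=\tilde n$ and $\xi=1$.

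Fix the Bernoulli sequences and the internal randomness of the algorithm. The event that a given query or the output is produced while the counter equals $n$, and that point $x$ itself, are determined by $V_1,\dots,V_n$. Given these columns, each $V_i$ with $i>n$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, $t_i(x)>\frac14$ has conditional probability at most $64D^2/(\gamma_T^2(d-T))$.

Take a union bound over the $T$ indices and the at most $N+1$ points. For large $d$, none of these events occurs with probability at least $7/8$. In that case the simulated and true runs coincide. By (5.4), the output then has $\operatorname{Res}\ge\sqrt2\,\varepsilon$ unless the counter has reached $T$.

Reaching $T$ takes at least $T$ rounds. It also takes at least $\sum_iY_i$ calls, where $Y_i$ is the position of the first success in the $i$-th Bernoulli sequence. We have $\mathbb P(Y_i\le1/(8\pi_i))\le1/8$. By Markov's inequality, with probability at least $3/4$ the indices with $Y_i\le1/(8\pi_i)$ carry at most half of $\sum_i1/\pi_i$. On that event,
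$$\sum_iY_i\ge\frac1{16}\sum_i\frac1{\pi_i}\ge\frac1{C_p}\sum_i\Big(1+\frac\sigma{\gamma_i}\Big)^q .$$
By (5.2), for small $c_p$ either hypothesis of the theorem makes the algorithm fail with probability at least $5/8$, on average over $V$. Some fixed $V$ therefore has the required property. □

**Remark 3.** (i) The iteration bound of Theorem 2(i) is thus optimal for every admissible profile. The sample bound differs from the lower bound only by the factor $\log_2(2r/\varepsilon)$ inside the integral. For power profiles this factor does not affect the order as $\varepsilon\to0$. Hence both (M) columns of Corollary 1 are optimal.

(ii) Take $\bar m(r)=\min\{\kappa r^2,\bar\Delta\}$ with $\kappa\ge1$. By (5.5), the hard instance satisfies a global error bound with constant $O(\sqrt\kappa)$. Conversely, for $g=0$, a global error bound with constant $\tau\ge1$ and a single stationary value give $m(r)\le C\tau^2r^2$ for all $r$, by the proof of (4.12). On this class, for large $\tau$ and as $\varepsilon\to0$, the optimal costs are therefore
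$$\Theta\big(\tau^2\log(1/\varepsilon)\big)\text{ rounds}\qquad\text{and}\qquad\Theta\big(\tau^2(\sigma/\varepsilon)^q\big)\text{ samples}.$$
Algorithm 1 attains both without knowing $\tau$.

## 6. Conclusions

We have shown that the complexity of the ISBI-ADMMs is governed by the measure of the near-critical values, which can be much smaller than the initial gap. One adaptive method attains the worst-case rate, the linear rate under error bound conditions, and the rates in between. Its iteration count is optimal for every admissible profile.

The results bound stationarity residuals and do not assert convergence of the whole sequence. They retain the range condition of [1] and require $\theta<1$. It remains open whether the logarithm in Theorem 2(i) is necessary for irregular profiles, and what the optimal dependence on the profile is under mean-square smoothness.

## References

1. Y. Yang, H. Lan, L. Jiang, Novel inertial stochastic Bregman inexact ADMMs for solving large-scale nonconvex and nonsmooth optimization without relying on the Kurdyka–Łojasiewicz property, *AIMS Math.*, **10** (2025), 24804–24835.
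2. J. Bai, M. Zhang, H. Zhang, An inexact ADMM for separable nonconvex and nonsmooth optimization, *Comput. Optim. Appl.*, **90** (2025), 445–479.
3. Y. Zeng, J. Bai, S. Wang, Z. Wang, A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization, arXiv:2403.02015, 2024.
4. Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: A general approach, *Ann. Oper. Res.*, **46** (1993), 157–178.
5. G. Li, T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.*, **18** (2018), 1199–1232.
6. F. Huang, S. Chen, H. Huang, Faster stochastic alternating direction method of multipliers for nonconvex optimization, In: *ICML*, 2019, 2839–2848.
7. R. Huang, J. Zhang, A. Alacaoglu, Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints, arXiv:2504.07607, 2025.
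8. Y. Zhang, Y. Xiong, J. Xu, K. You, Y. Shi, Heterogeneous stochastic momentum ADMM for distributed nonconvex composite optimization, arXiv:2603.07682, 2026.
9. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
10. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, *Math. Program.*, **199** (2023), 165–214.
11. I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality, In: *NeurIPS*, 2022.
12. V. B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, *Stochastic Process. Appl.*, **125** (2015), 1715–1755.
13. F. Bian, J. Liang, X. Zhang, A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization, *Inverse Probl.*, **37** (2021), 075009.
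14. Z. Yang, L. Jiang, T. Liu, M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438, 2026.
15. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.
16. J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362** (2010), 3319–3363.
17. F. E. Curtis, D. P. Robinson, Regional complexity analysis of algorithms for nonconvex smooth optimization, *Math. Program.*, **187** (2021), 579–615.
18. K. Ji, Z. Wang, B. Weng, Y. Zhou, W. Zhang, Y. Liang, History-gradient aided batch size adaptation for variance reduced algorithms, In: *ICML*, 2020.
19. D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, *J. Mach. Learn. Res.*, **17** (2016), 1–40.
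20. L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, SARAH: A novel method for machine learning problems using stochastic recursive gradient, In: *ICML*, 2017, 2613–2621.
21. C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, In: *NeurIPS*, 2018.
22. A. Ganesh, D. Liu, S. Oh, A. Thakurta, Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks, In: *NeurIPS*, 2023.
23. P. Yue, C. Fang, Z. Lin, On the lower bound of minimizing Polyak–Łojasiewicz functions, In: *COLT*, 2023.
24. J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra, Why are adaptive methods good for attention models? In: *NeurIPS*, 2020.
25. J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, **17** (2007), 1205–1223.
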